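# Prime Factors Determine the Capacity of Local Optimization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent PPO algorithm of Zhao, Yang, Wang and Lee, each agent follows a log-linear policy conditioned on the actions of all earlier agents. We ask how many of these exponentially many action prefixes an agent can tell apart when the policy class is closed under the algorithm's update. The answer depends on the prime factorization of the number $q$ of actions. Fix $q$ and the discount factor, and exclude accidental ties between optimal actions. With $N$ agents and $d$ features, the largest possible number of distinguishable prefixes has order $(Nd)^{\kappa}$ once $N$ exceeds a multiple of $\log d$. Here $\kappa$ is the number of prime factors of $q$, counted with multiplicity. The growth is therefore quartic for 16 actions and linear for 17. For two actions we also determine the dependence on the discount factor, and the answer is $\Theta(Nd/(1-\gamma))$. When the local critics themselves are linear, the answer is $\Theta(d^\kappa)$ over all states together. In that setting, accidental ties can raise the exponent, but the count remains polynomial.

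## 1 Introduction

Cooperative agents that optimize independently can stall at poor equilibria. Zhao et al. (2023) avoid this by letting agent $m$ condition on the actions $\mathbf a^{1:m-1}$ of its predecessors and run mirror descent on a local critic $Q^{1:m}_\pi$. A table for such a policy has $q^{m-1}$ rows per state. To remove this cost, they use log-linear policies with $d$ features. Their on-policy bound contains an approximation error for this class, and their off-policy analysis takes every local critic to be linear in the same features.

These requirements interact. The critic of agent $m-1$ is a softmax average of the critic of agent $m$, so the features of one agent must absorb a nonlinear function of the next agent's parameters. This leads to the following question.

> *If the log-linear class can represent every update of multi-agent PPO, how many different behaviors of its predecessors can an agent respond to?*

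Say that two prefixes have the same *type* if they receive the same update under every log-linear policy. Dimension alone does not limit the number of types, because a single real feature can separate all prefixes. We show that closure does limit it, and we find the exact exponent.

**Our contributions.** Let $\kappa$ be the number of prime factors of $q$ with multiplicity, and let $H=1/(1-\gamma)$.

First, in the absence of accidental ties, we show that the KL potential from the mirror-descent analysis lies in the linear span of the critics. The global convergence of the algorithm thereby becomes a constraint on its features.

Second, we deduce that agent $m$ has at most $C(mdH^{c})^\kappa$ types at any state, where $C$ and $c$ depend only on $q$. We construct games in which the last agent has $\Omega_q((NdH)^\kappa)$ types. For $q=2$ the two bounds agree in all parameters.

Third, for linear critics we obtain the tight bound $\Theta_q(d^\kappa)$, uniformly in the number of states, the number of agents and the discount factor. With arbitrary ties we prove the bound $(3qd)^{2q-2}$, and we show that the exponent can reach $q/2$.

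The upper bounds hold for arbitrary real features, including features designed for the particular game.

**Organization.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 treats closed policy classes, Section 5 treats linear critics, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

**Conditional policies in MARL.** Agent-by-agent decompositions appear in Bertsekas (2019) and Kuba et al. (2022), and Zhao et al. (2023) obtain global convergence rates from one. Ding et al. (2025) give graph conditions under which observing a subset of the predecessors suffices for optimality. These results give sufficient conditions. We study what closure of the policy class makes necessary.

**Structure of linear value functions.** The closest results are those of Jin et al. (2020, Proposition 5.1) and Weisz et al. (2023). The former derive linear dynamics from Bellman closedness under all policies. The latter show that if all policies have linear action values, then the MDP becomes linear after skipping states where the action barely matters. Both need the freedom to alter a policy at individual states, which a log-linear class does not offer.

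Golowich and Moitra (2024) show that linear Bellman completeness does not imply closedness under softmax policies. Foster et al. (2025) give a two-step example showing that autoregressive realizability is a real restriction. Ke et al. (2026) and Mhammedi et al. (2026) give efficient algorithms for linear values with deterministic dynamics, of which appending an action to a prefix is an instance. None of these works counts types.

**Sparse polynomials.** The factorization of exponential sums goes back to Ritt (1927). We stratify exponent vectors using the Bombieri–Zannier theorem, following Filaseta et al. (2008) and Amoroso et al. (2015). Evaluating factors at $1$ is a familiar device in the theory of integer tilings (Coven and Meyerowitz, 1999), and trace bounds on rank are standard (see Alon, 2009). To our knowledge, the count in Proposition 4.2 is new.

## 3 Preliminaries

### 3.1 Setup and Notations

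**Setup.** Consider a fully cooperative Markov game with $N$ agents, a finite state space $\mathcal S$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Each agent has the action set $\mathcal A$, of size $q\ge2$.

A *prefix* is an element $h=(s,\mathbf a^{1:j})$ of $\mathcal H_j=\mathcal S\times\mathcal A^j$, where $0\le j\le N$. We write $ha$ for $h$ followed by the action $a$. Each prefix with $j\geq1$ has a feature vector $\phi(h)\in\mathbb R^d$. Given $\theta=(\theta^1,\dots,\theta^N)$, agent $m$ plays
$$\pi_\theta(a\mid h)\propto\exp\big(\phi(ha)^\top\theta^m\big),\qquad h\in\mathcal H_{m-1}.$$

**Notations.** Let $Q_\theta(h)$ be the expected return when play continues from $h$ under $\pi_\theta$. On $\mathcal H_m$ this is the local critic $Q^{1:m}_{\pi_\theta}$. The local advantage is $A_\theta(h,a)=Q_\theta(ha)-Q_\theta(h)$.

Let $Q_*(h)$ be the optimal return over all policies, and let $\pi_*(\cdot\mid h)$ be uniform on the maximizers of $Q_*(ha)$. Let $w(h,h')$ be the expected discounted number of visits to $h'$ when $\pi_*$ starts from $h$. For $h\in\mathcal H_j$,
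$$w(h,h)\ge1,\qquad \sum_{h'\in\mathcal H_j}w(h,h')=H. \tag{1}$$

### 3.2 Closure under mirror descent

With exact critics, the ideal update of Zhao et al. (2023, Proposition 4.2) is
$$\pi^+(a\mid h)\propto\pi_\theta(a\mid h)\exp\big(Q_\theta(ha)/\beta\big).$$

**Definition 3.1.** The features are *closed* if for all $\theta$ and $m$ there is $\omega^m(\theta)\in\mathbb R^d$ such that
$$Q_\theta(ha)-Q_\theta(hb)=(\phi(ha)-\phi(hb))^\top\omega^m(\theta)\qquad(h\in\mathcal H_{m-1},\ a,b\in\mathcal A). \tag{2}$$
They are *realizable* if, for all $\theta$ and $m$, the restriction of $Q_\theta$ to $\mathcal H_m$ is linear in $\phi$.

Closure says exactly that $\pi^+$ is always log-linear. Realizability is stronger. It is the condition in Remark 5.2 of Zhao et al., required here only of log-linear policies. Since $Q_\theta$ is real-analytic in $\theta$, either condition holds everywhere once it holds on a ball. A norm bound on $\theta$ therefore changes nothing below.

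**Definition 3.2.** Two prefixes $h,h'\in\mathcal H_{m-1}$ have the same *type* if, for every $\theta$, the difference $Q_\theta(ha)-Q_\theta(h'a)$ does not depend on $a$. Let $T_m$ be the number of types in $\mathcal H_{m-1}$, and let $T_m(s)$ be the number that occur at state $s$.

Started from the uniform policy, the ideal algorithm acts identically at prefixes of the same type, at every iteration and for all step sizes.

**Definition 3.3.** The instance is *regular* if any two optimal actions $a,b$ at a prefix $h$ satisfy $Q_\theta(ha)=Q_\theta(hb)$ for all $\theta$.

Regularity holds whenever optimal actions are unique. It also permits duplicate and irrelevant actions. The ties it excludes are the ones we call accidental.

## 4 Multi-Agent PPO with a Closed Policy Class

Assume closure. Take $\omega^m(\theta)$ to be the minimum-norm solution of (2), and let $U^m$ be the span of all its values. Let $\mathcal Q$ be the linear span of the functions $Q_\theta$ on $\mathcal H_0\cup\dots\cup\mathcal H_N$. Define the potential
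$$\Psi_\theta(h)=\sum_{j<N}\ \sum_{h'\in\mathcal H_j}w(h,h')\,\mathrm{KL}\big(\pi_*(\cdot\mid h')\,\|\,\pi_\theta(\cdot\mid h')\big).$$

**Lemma 4.1.** *If the instance is closed and regular, then $\Psi_\theta\in\mathcal Q$ for every $\theta\in U^1\times\dots\times U^N$.*

This potential is normally used to bound cumulative suboptimality (Agarwal et al., 2020; Zhao et al., 2023). Along the continuous-time natural gradient flow, studied for example by Müller and Çaycı (2024), the bound becomes an identity. The lemma says that the potential consequently obeys every linear constraint that the critics obey.

### 4.1 From Potentials to Polynomials

Each KL term is a log-partition function, up to an affine function of $\theta$. After a change of variables, each partition function becomes a Laurent polynomial
$$z_n(x)=\sum_{a=1}^q x^{n_a},\qquad n\in\mathbb Z^q,\quad \sum_a n_a=0.$$
For a nonzero Laurent polynomial $f$, let $\operatorname{div}f$ be the function on $\mathbb C^*$ that gives the order of vanishing of $f$. Linear relations among log-partition functions become linear relations among these divisors. The problem then reduces to the following count.

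**Proposition 4.2.** *For each $q\ge2$ there are constants $C,c$ with the following property. Let $D,H\ge1$, and let $X\subseteq Y$ be finite sets of zero-sum vectors in $\mathbb Z^q$. For $n\in X$, let*
$$\delta_n=\sum_{n'\in Y}W(n,n')\operatorname{div}z_{n'},$$
*where $W\ge0$, $W(n,n)\ge1$ and $\sum_{n'}W(n,n')\le H$. If the $\delta_n$ span a space of dimension at most $D$, then $|X|\le C(DH^c)^\kappa$. For $q=2$, we have $|X|\le2DH+1$.*

The exponent comes from the identity $z_n(1)=q$. At most $\kappa$ irreducible factors can take a value other than $\pm1$ at $1$. After a suitable lift to several variables, these factors determine $n$.

### 4.2 Theoretical Analysis

**Theorem 4.3.** *Suppose the instance is closed and regular. For every agent $m$ and state $s$,*
$$T_m(s)\le C\,(mdH^{c})^{\kappa},$$
*where $C,c$ depend only on $q$. For $q=2$, we have $T_m(s)\le 2mdH+1$.*

**Theorem 4.4.** *For all $q\ge2$, $\gamma\in[0,1)$, $d\ge\kappa$ and $N\ge2\kappa\log_q(dH)$, there is a closed and regular instance with a state $s$ such that*
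$$T_N(s)\ge\Big(\frac{NdH}{2\kappa^2q^2}\Big)^{\kappa}.$$

Agent $m$ observes $(m-1)\log_2q$ bits about its predecessors. By Theorem 4.3, its entire learning trajectory at a given state depends on them through a fixed summary of $\kappa\log_2(md)+O_q(\log 2H)$ bits. By Theorem 4.4, the coefficient $\kappa$ is optimal.

### 4.3 Comparison with Centralized Learning

Consider a game with one state, $\gamma=0$, actions $a^i\in\{0,1\}$ and the pairwise reward $r(\mathbf a)=\sum_{i\le j}J_{ij}a^ia^j$, where $J_{ij}>0$ and $\sum J_{ij}\le1$. For a centralized learner, the $N(N+1)/2$ pairwise features are closed under mirror descent.

**Corollary 4.5.** *Let $N\ge2$. For almost every $J$ and every ordering of the agents, every closed feature map for multi-agent PPO has $d\ge2^{N-2}/N$.*

Indeed, for almost every $J$ all joint rewards are distinct, so the instance is regular. The last agent also has $2^{N-1}$ distinct action gaps. Theorem 4.3 gives $2^{N-1}\le2Nd+1$, and the left side is even.

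## 5 Multi-Agent PPO with Linear Critics

Realizability removes the dependence on $m$ and $H$, and it controls all states at once.

**Theorem 5.1.** *Suppose the instance is realizable and regular. Then $T_m\le C_q\,d^\kappa$ for every $m\ge2$. Conversely, for every $d\ge\kappa$ and every $\gamma$, some such instance has $T_2\ge\lfloor d/\kappa\rfloor^\kappa$.*

The first agent must be excluded, since a linear contextual bandit can have any number of types. The restriction arises from having a predecessor.

Without regularity, the count remains polynomial but its exponent can change.

**Theorem 5.2.**

*(a) Every realizable instance has $T_m\le(3qd)^{2q-2}$ for all $m\ge2$.*

*(b) Let $q=2k\ge6$, $\gamma\ge1-1/k$ and $l\ge1$. There is a realizable instance with $N=kl+1$ and $d=(k+1)q^l$, and a state $s$, such that $T_N(s)=(d/(k+1))^{k}$.*

In part (b) we have $k>\kappa$. Letting $l\to\infty$ shows that regularity cannot be removed from Theorem 4.3 or Theorem 5.1.

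## 6 Conclusion

In a regular instance, a log-linear class that is closed under multi-agent PPO lets each agent respond to only polynomially many behaviors of its predecessors. The degree of the polynomial is exactly the number of prime factors of the number of actions.

These results concern exact closure over the policy class. They do not exclude a small mean-square error along one run, which is what the on-policy theorem of Zhao et al. requires. We have not determined the optimal power of $H$ for $q>2$, or the optimal exponent in the presence of accidental ties. For $q>2$, the constants in Theorems 4.3 and 5.1 are not explicit.

## Appendix A. The Counting Problem for Section 4

Let $P$ be a Laurent polynomial in $y=(y_1,\dots,y_\rho)$. We write $E_P\subseteq\mathbb Q^\rho$ for the span of the differences of its exponents, and $P(x^\nu)$ for $P(x^{\nu_1},\dots,x^{\nu_\rho})$. A *non-torsion root* is a nonzero root that is not a root of unity. Hyperplanes are rational and pass through the origin. We write $\Phi_k$ for the $k$-th cyclotomic polynomial and $\mu$ for the Möbius function.

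We use three published results.

**(BZ)** Let $P,G\in\mathbb Q[y^{\pm1}]$ be coprime. The vectors $\nu\in\mathbb Z^\rho$ for which $P(x^\nu)$ and $G(x^\nu)$ share an algebraic non-torsion root lie in finitely many hyperplanes. This is the Bombieri–Zannier theorem. See Bombieri et al. (2007, Theorem 4.1), or Amoroso et al. (2015, Theorem 3.1 of the arXiv version).

**(BLS)** Let $\mathsf m(P)$ be the mean of $\log|P|$ over the unit torus. For nonzero $P\in\mathbb Z[y^{\pm1}]$ we have $\mathsf m(P)\ge0$, with equality exactly when $P$ is a signed monomial times a product of polynomials $\Phi_k(y^u)$ (Boyd, 1981; Smyth, 1981). Moreover, $\mathsf m(P(x^\nu))\to\mathsf m(P)$ as the length of the shortest nonzero integer vector orthogonal to $\nu$ tends to infinity (Lawton, 1983).

**(M)** Suppose a sum of at most $k$ roots of unity with nonzero rational coefficients vanishes, and no nonempty proper subsum vanishes. Then the ratio of any two of these roots has order dividing the product of the primes up to $k$ (Mann, 1965).

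**Lemma A.1 (Shared roots).** *Let $P\in\mathbb Z[y^{\pm1}]$ be irreducible with at least two terms. There are finitely many hyperplanes and a constant $C$, depending only on $P$ and $q$, with the following property. For each $n\in\mathbb Z^q$, consider the vectors $\nu$ off these hyperplanes for which $P(x^\nu)$ and $z_n$ share a non-torsion root. As linear functionals, these vectors have at most $C$ distinct restrictions to $E_P$.*

*Proof.* We prove the statement for pairs $(\nu,n)$ in any given lattice $\Lambda\subseteq\mathbb Z^{\rho+q}$, by induction on its rank $l$. Write $\Lambda=\{(B\xi,B'\xi):\xi\in\mathbb Z^l\}$. If $\operatorname{rank}B<\rho$, one hyperplane contains every $\nu$. This covers the case $l=0$.

Otherwise, $y^u\mapsto t^{B^\top u}$ embeds $\mathbb Q[y^{\pm1}]$ in $\mathbb Q[t^{\pm1}]$. We denote this embedding by a tilde. The larger ring is a free module over the smaller, with a basis of monomials indexed by the cosets of $B^\top\mathbb Z^\rho$. Put $G=\sum_at^{B'_a}$, where the $B'_a$ are the rows of $B'$. If $\tilde P$ and $G$ are coprime, (BZ) reduces the problem to finitely many lattices of smaller rank.

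Suppose instead that they share a non-unit factor $J$. We show that $n$ then determines $\nu|_{E_P}$. Let $B'\xi=0$, and give $t^v$ the degree $v\cdot\xi$. Then $G$ is homogeneous, so $J$ is homogeneous and divides every homogeneous part of $\tilde P$.

If $B\xi$ were not orthogonal to $E_P$, then $P$ would be inhomogeneous for the grading $u\cdot B\xi$. Let $P_0$ be one of its nonzero homogeneous parts. The prime $P$ does not divide $P_0$, so multiplication by $P_0$ is injective modulo $P$. By freeness, multiplication by $\tilde P_0$ is injective modulo $\tilde P$. But it kills the nonzero class of $\tilde P/J$, a contradiction. ∎

For nonzero $f\in\mathbb Q[x^{\pm1}]$, the multiplicity of a root of unity depends only on its order. By Möbius inversion, there are unique finitely supported coefficients $e_j(f)$ such that
$$\operatorname{ord}_\zeta f=\sum_{j\ge1}e_j(f)\,\mathbf 1[\zeta^j=1]\qquad\text{for every root of unity }\zeta.$$
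These coefficients are linear in $\operatorname{div}f$.

**Lemma A.2 (Roots of unity).** *If $f$ has at most $k$ terms, then $\sum_j|e_j(f)|\le C_k$.*

*Proof.* Write $f=\sum c_ix^{n_i}$ with distinct $n_i$. The multiplicity of $\zeta$ is the least $l\geq0$ such that $\sum c_in_i^l\zeta^{n_i}\ne0$. It is less than $k$ by the Vandermonde determinant.

Let $K$ be the product of the primes up to $k$. Split each vanishing sum into minimal vanishing subsums and apply (M). This shows that the multiplicity is determined by the indicators $\mathbf 1[\zeta^{n_i-n_{i'}}=\eta]$, where $i\ne i'$ and $\eta^K=1$. It is therefore a linear combination of boundedly many products of these indicators, with bounded coefficients. The constant term is zero, as one sees by taking $\zeta$ of large order.

Each nonzero product equals $\mathbf 1[\zeta^g=\eta]$ for some $g\geq1$ and some $\eta$ of order $o\mid K$. Now average over the Galois conjugates of $\zeta$. This preserves the multiplicity and replaces that indicator by
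$$\frac1{\varphi(o)}\sum_{l\mid o}\mu(o/l)\,\mathbf 1[\zeta^{gl}=1].$$
The bound follows. ∎

A *pattern* is a polynomial $F=\sum_{a=1}^qy^{u_a}$ whose listed exponents sum to zero and span $\mathbb Q^\rho$. Factor it as $F=c_0y^v\prod_jP_j$, where $c_0\in\mathbb Z$ and each $P_j\in\mathbb Z[y^{\pm1}]$ is irreducible with at least two terms. Call $P_j$ *heavy* if $|P_j(\mathbf 1)|\ge2$.

**Lemma A.3 (Heavy factors).** *A pattern has at most $\kappa$ heavy factors, and their spaces $E_{P_j}$ together span $\mathbb Q^\rho$.*

*Proof.* The first claim follows from $F(\mathbf 1)=q$. Let $F_0$ be $c_0$ times the product of the heavy factors, so that $|F_0(\mathbf 1)|=q$.

Suppose that some $\xi\ne0$ is orthogonal to $E_{P_j}$ for every heavy factor. In the grading by $\xi$, the polynomial $F_0$ is homogeneous and $F$ is not. Each nonzero homogeneous part of $F$ is then divisible by $F_0$ over $\mathbb Z$, so its value at $\mathbf 1$ is a multiple of $q$. But this value counts a nonempty proper subset of the $q$ terms of $F$, a contradiction. ∎

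**Proof of Proposition 4.2.** Throughout, $C$ denotes constants that depend only on $q$.

*Step 1: finitely many patterns.* Call a factor $P$ of a pattern *cyclotomic* if it has the form $\pm y^v\Phi_k(y^u)$. Call $\nu$ *generic* for the pattern if the following hold for each factor $P$.

- The functional $\nu$ separates the exponents of $P$.
- If $P$ is not cyclotomic, then $\nu$ avoids the hyperplanes of Lemma A.1, and $P(x^\nu)$ has a non-torsion root.

These conditions hold outside finitely many hyperplanes. For the last one, note that $P(x^\nu)$ has coprime coefficients by the first condition, and that (BLS) gives $\mathsf m(P(x^\nu))>0$. Its nonzero roots therefore cannot all be roots of unity.

After a choice of basis, any lattice of zero-sum vectors has the form $\{(u_a\cdot\nu)_a:\nu\in\mathbb Z^\rho\}$ for some pattern. Start with the full zero-sum lattice and recurse on its excluded hyperplanes. The rank drops at each stage. We obtain a finite list of patterns, depending only on $q$, such that each zero-sum $n$ arises from a listed pattern and a generic $\nu$. Fix one such representation for each $n\in Y$.

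Up to a constant and a monomial, $z_n$ is then a product of at most $C$ specialized factors $P(x^\nu)$, which we call *atoms*. A cyclotomic atom has the divisor of $\Phi_k(x^g)$, with $2\le k\le C$ and $g\ge1$. Here $k\neq 1$ because $z_n(1)\ne0$.

We identify a non-cyclotomic atom $f$ with the pair $(P,\nu|_{E_P})$, which determines its divisor. Choose a non-torsion root $\alpha_f$ of each such atom. Nonzero roots of $z_n$ have multiplicity less than $q$, so Lemma A.1 gives
$$\sum_f\operatorname{ord}_{\alpha_f}z_n\le C\qquad(n\in Y). \tag{3}$$

*Step 2: a trace bound.* For a linear functional $\lambda$ on divisors, write $\lambda(f)$ for $\lambda(\operatorname{div}f)$. Suppose that $n_1,\dots,n_T\in X$, not necessarily distinct, and functionals $\lambda_1,\dots,\lambda_T$ satisfy
$$\lambda_i(z_{n_i})\ge\tfrac12,\qquad\lambda_i(z_n)\ge-\tfrac1{4H},\qquad\sum_j|\lambda_j(z_n)|\le B\qquad(i\le T,\ n\in Y).$$
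The matrix $(\lambda_j(\delta_{n_i}))_{ij}$ has rank at most $D$. Its diagonal entries are at least $1/4$, and its absolute row sums are at most $BH$. Its trace is a sum of at most $D$ nonzero eigenvalues, each of modulus at most $BH$. Hence
$$T\le4BHD. \tag{4}$$
Take the functionals $\operatorname{ord}_{\alpha_f}$ and use (3). It follows that at most $CHD$ non-cyclotomic atoms occur in the polynomials $z_n$ with $n\in X$.

*Step 3: heavy cyclotomic atoms.* A heavy cyclotomic factor has $k=p^i$ for a prime $p\mid q$. Its atom is $\Phi_p(x^g)$, where $g=p^{i-1}|u\cdot\nu|$. Fix $p$. We bound the number of values of $g$ that occur in $X$.

Let $\mathcal P$ consist of $p$ and the primes dividing the indices $k$ in our finite list. For an integer $M\ge2$, define $\chi$ on the positive rationals by
$$\chi\Big(\prod_{\ell\in\mathcal P}\ell^{v_\ell}\Big)=\mathbf 1[v_p\ge1]\prod_{\ell\in\mathcal P}\Big(1-\frac{|v_\ell|}M\Big)_+,$$
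with $\chi=0$ when any other prime appears. Put $\lambda_g^0(f)=\sum_je_j(f)\chi(j/g)$. By Lemma A.2, every atom and every $z_n$ satisfies
$$\sum_{g\ge1}|\lambda^0_g(\cdot)|\le CM^{|\mathcal P|}. \tag{5}$$

Let $\Delta_\ell\chi(t)=\chi(t)-\chi(t/\ell)$. The identity $\Phi_k(x)=\prod_{l\mid k}(x^l-1)^{\mu(k/l)}$ gives
$$\lambda^0_g\big(\Phi_k(x^{g'})\big)=\Big(\prod_{\ell\mid k,\ \ell\text{ prime}}\Delta_\ell\Big)\chi(kg'/g).$$
We have $\Delta_p\chi\ge-1/M$, and $|\Delta_\ell\chi|\le1/M$ for $\ell\in\mathcal P\setminus\{p\}$. Thus $\lambda_g^0\ge-C/M$ on every cyclotomic atom, while $\lambda_g^0(\Phi_p(x^g))=1-1/M$.

Non-cyclotomic atoms can also vanish at roots of unity. We correct for them by setting
$$\lambda_g=\lambda_g^0+\sum_f|\lambda_g^0(f)|\operatorname{ord}_{\alpha_f},$$
where the sum is over the non-cyclotomic atoms. This functional is nonnegative on those atoms and agrees with $\lambda_g^0$ on the cyclotomic ones.

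Consequently $\lambda_g(z_n)\ge-C/M$ for all $n\in Y$, and $\lambda_g(z_n)\ge1-C/M$ whenever $z_n$ has the atom $\Phi_p(x^g)$. By (3) and (5), we also have $\sum_g|\lambda_g(z_n)|\le CM^{|\mathcal P|}$. Take $M=\lceil4CH\rceil$. Then (4) bounds the number of values of $g$ by $CDH^{|\mathcal P|+1}$.

*Step 4: counting.* Fix a pattern and one of its heavy factors $P$. By Steps 2 and 3, the restriction $\nu|_{E_P}$ takes at most $CDH^c$ values over the elements of $X$ that use this pattern. By Lemma A.3, at most $\kappa$ such restrictions determine $\nu$, and hence $n$. Summing over the patterns gives $|X|\le C(DH^c)^\kappa$.

*The case $q=2$.* The polynomial $z_{(g,-g)}$ has the divisor of $1+x^{2|g|}$. These divisors are linearly independent for distinct $|g|\ge1$, since the root $e^{i\pi/(2|g|)}$ does not occur for smaller values of $|g|$. Use their coordinate functionals in Step 2. The matrix is now nonnegative, with diagonal entries at least $1$ and row sums at most $H$. So at most $DH$ nonzero values of $|g|$ occur in $X$, and $|X|\le2DH+1$. ∎

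## Appendix B. Proofs for Section 4

**Proof of Lemma 4.1.** The vector field $(\omega^m(\theta))_m$ is a fixed linear image of $Q_\theta$, so it is smooth and bounded. Let $\theta(t)$, $t\ge0$, be its flow from $\theta$. This flow stays in $\prod_mU^m$. By (2),
$$\frac d{dt}\log\pi_{\theta(t)}(a\mid h)=A_{\theta(t)}(h,a).$$
Telescoping the advantages along a trajectory of $\pi_*$ gives the performance difference identity at every prefix. Therefore
$$-\frac d{dt}\Psi_{\theta(t)}(h)=\sum_{j<N}\sum_{h'\in\mathcal H_j}w(h,h')\sum_a\pi_*(a\mid h')A_{\theta(t)}(h',a)=Q_*(h)-Q_{\theta(t)}(h).$$
The right side is nonnegative and $\Psi\ge0$, so the right side is integrable on $[0,\infty)$.

Let $b$ be optimal at $h$, and let $a$ be suboptimal by $\Delta>0$. Then
$$\frac d{dt}\log\frac{\pi_{\theta(t)}(a\mid h)}{\pi_{\theta(t)}(b\mid h)}\le-\Delta+Q_*(hb)-Q_{\theta(t)}(hb),$$
so $\pi_{\theta(t)}(a\mid h)\to0$. If $a$ and $b$ are both optimal at $h\in\mathcal H_{m-1}$, regularity gives $\phi(ha)-\phi(hb)\perp U^m$. They then have equal probabilities at all times.

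It follows that $\pi_{\theta(t)}\to\pi_*$. Hence $\Psi_{\theta(t)}\to0$ and $Q_{\theta(t)}\to Q_*$. Since $\mathcal Q$ is finite-dimensional, it contains $Q_*$, and it also contains
$$\Psi_\theta=\int_0^\infty\big(Q_*-Q_{\theta(t)}\big)\,dt.\qquad∎$$

**Lemma B.1 (Integer exponents).** *Let $\ell_h\in\mathbb R^q$ be finitely many zero-sum vectors. There are zero-sum vectors $n_h\in\mathbb Z^q$, with $n_h=n_{h'}$ exactly when $\ell_h=\ell_{h'}$, such that for all real coefficients $b_h$,*
$$\sum_hb_h\log\sum_ae^{t\ell_{h,a}}\ \text{ is affine in }t\quad\Longrightarrow\quad\sum_hb_h\operatorname{div}z_{n_h}=0.$$

*Proof.* Let $\tau_1,\dots,\tau_\rho$ be a $\mathbb Z$-basis of the additive group generated by the numbers $\ell_{h,a}$. Write $\ell_{h,a}=u_{h,a}\cdot\tau$ and $Z_h=\sum_ay^{u_{h,a}}$. The substitution $y^u\mapsto e^{t\,u\cdot\tau}$ is injective on $\mathbb R[y^{\pm1}]$. Under it, differentiation in $t$ corresponds to the derivation $\partial y^u=(u\cdot\tau)y^u$.

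Factor the $Z_h$ into non-associate irreducibles $P$ over $\mathbb R$, and put $b_P=\sum_hb_h\operatorname{ord}_PZ_h$. The hypothesis says that $\sum_Pb_P\,\partial P/P$ is constant. If $b_P\ne0$, clearing denominators shows that $P$ divides $\partial P$.

This is impossible. Multiply $P$ by a monomial so that the least value of $u\cdot\tau$ on its exponents is zero. Then $\partial P$ is nonzero, and $u\cdot\tau$ has a strictly shorter range on its exponents than on those of $P$. The lengths of these ranges add under multiplication. So every $b_P$ vanishes.

Finally, choose $\nu\in\mathbb Z^\rho$ that separates the distinct vectors $u_{h,a}$, and put $n_{h,a}=u_{h,a}\cdot\nu$. Each $P(x^\nu)$ is nonzero because it divides some $z_{n_h}$. Thus $\sum_hb_h\operatorname{div}z_{n_h}=\sum_Pb_P\operatorname{div}P(x^\nu)=0$. ∎

**Proof of Theorem 4.3.** For $h\in\mathcal H_{m-1}$, put $\bar\phi(ha)=\phi(ha)-q^{-1}\sum_b\phi(hb)$. By (2), two prefixes have the same type exactly when their tuples $(\bar\phi(ha))_a$ agree as functionals on $U^m$. We may therefore choose $\vartheta\in U^m$ so that the vectors $\ell_h=(\bar\phi(ha)^\top\vartheta)_a$ distinguish all types.

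Give agent $m$ the parameter $t\vartheta$, and give the other agents the parameter zero. Let $F_t$ be the resulting potential minus $\Psi_0$. By Lemma 4.1, $F_t\in\mathcal Q$. Explicitly,
$$F_t(h)=\sum_{h'\in\mathcal H_{m-1}}w(h,h')k_t(h'),\qquad k_t(h')=\log\Big(\frac1q\sum_ae^{t\ell_{h',a}}\Big)-t\sum_a\pi_*(a\mid h')\ell_{h',a}.$$
For every prefix $h$ with fewer than $N$ actions, this function satisfies
$$F_t(h)=k_t(h)\,\mathbf 1[h\in\mathcal H_{m-1}]+\sum_a\pi_*(a\mid h)F_t(ha). \tag{6}$$

Every element of $\mathcal Q$ satisfies (2) with some coefficient vectors. Write $\phi_*(h)=\sum_a\pi_*(a\mid h)\phi(ha)$. For $i<m$ and $h\in\mathcal H_{i-1}$, equation (6) then gives
$$F_t(ha)-F_t(h)=(\phi(ha)-\phi_*(h))^\top\eta^i_t$$
for some $\eta_t^i\in\mathbb R^d$. Summing along a prefix yields
$$F_t(s,\mathbf a^{1:m-1})=F_t(s)+\sum_{i<m}\big(\phi(s,\mathbf a^{1:i})-\phi_*(s,\mathbf a^{1:i-1})\big)^\top\eta_t^i.$$
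Hence the restrictions of all the $F_t$ to $\{s\}\times\mathcal A^{m-1}$ lie in one space $\mathcal W$, of dimension at most $(m-1)d+1\le md$.

Apply Lemma B.1 to $(\ell_h)_{h\in\mathcal H_{m-1}}$. If $(c_h)\in\mathcal W^\perp$, then $\sum_hc_hF_t(h)=0$ for all $t$, and so
$$\sum_hc_h\sum_{h'\in\mathcal H_{m-1}}w(h,h')\operatorname{div}z_{n_{h'}}=0.$$
The inner sums therefore span a space of dimension at most $md$.

Let $Y$ be the set of all the vectors $n_{h'}$, and let $X$ consist of those that occur at $s$. For each $n\in X$, choose a prefix $h$ at $s$ with $n_h=n$, and put $W(n,n')=\sum_{h':\,n_{h'}=n'}w(h,h')$. By (1), Proposition 4.2 applies with $D=md$. Since $|X|=T_m(s)$, the theorem follows. ∎

**Proof of Theorem 4.4.** Write $q=p_1\cdots p_\kappa$ as a product of primes. Identify the last agent's action with $(b_1,\dots,b_\kappa)\in\prod_i\mathbb Z/p_i\mathbb Z$.

*Teams and labels.* Let $q^l$ and $q^{l'}$ be the largest powers of $q$ not exceeding $d$ and $\max\{1,H/\kappa\}$, respectively. Divide the first $N-1$ agents into $\kappa$ teams of size $\lfloor(N-1)/\kappa\rfloor=l+L+l'$. Any remaining agents have no effect. The assumption on $N$ gives $L+1\ge N/(2\kappa)$, so in particular $L\ge0$.

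At the state $s$, each team produces a label $(u,j,k)$.

- Its first $l$ agents play the word $u\in\mathcal A^l$.
- Among its next $L$ agents, $j$ is the position of the first to play a distinguished action $*$. If none does, $j=0$.
- Its last $l'$ agents play the word $k\in\mathcal A^{l'}$.

*Rewards and transitions.* Choose numbers $c(u,j,k)\in(0,1]$ that increase strictly in lexicographic order. The reward at $s$ is
$$\kappa^{-1}\sum_ic(u_i,j_i,k_i)\,\mathbf 1[b_i=0].$$
There are absorbing states $[i,u,j,k]$ with reward $\kappa^{-1}c(u,j,k)\mathbf 1[b_i=0]$, and one absorbing state with reward zero. From $s$, the game moves to each state $[i,u_i,j_i,k]$ with $i\le\kappa$ and $k\ne k_i$ with probability $1/(H-1)$. Otherwise it moves to the zero state. This is valid because $\kappa(q^{l'}-1)\le H-1$. When $H=1$, only the last transition occurs.

*Features.* At $s$, the last agent has the features $(c(u_i,j_i,k_i)\mathbf 1[b_i=0])_{i\le\kappa}$. At $[i,u,j,k]$, it has only the $i$-th of these coordinates, computed from the label of that state.

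At $s$, each of the first $l$ agents in a team uses a one-hot encoding of the team's actions so far, including its own. Each of the next $L$ agents has the feature $e_u$ if it is the first of them to play $*$, and zero otherwise. All other features vanish. Every agent uses at most $d$ coordinates.

*Closure.* The last agent does not affect transitions, and its reward is linear in its features. So (2) holds for it. Under any $\theta$, its coordinates $b_i$ are independent, and the law of $b_i$ depends only on the $i$-th label. Let $f_i(u,j,k)$ be the resulting expected reward from coordinate $i$. The state $[i,u,j,k]$ has value $Hf_i(u,j,k)$. Since $\gamma H=H-1$,
$$Q_\theta(s,\mathbf a^{1:N-1})=\sum_i\sum_{k\in\mathcal A^{l'}}f_i(u_i,j_i,k).$$

The teams act independently. The action gaps of a team's first $l$ agents therefore depend only on that team's actions so far. For each of its next $L$ agents, the gaps vanish once one of these $L$ agents has played $*$. Before that, all actions other than $*$ are equivalent, and their gap to $*$ depends only on $u$. All remaining gaps are zero. This proves (2).

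*Regularity and the count.* The sums $\sum_kc(u,j,k)$ are distinct for distinct pairs $(u,j)$. Two actions of a team member are either equivalent under every $\pi_\theta$, or lead to disjoint sets of pairs $(u,j)$. In the second case they cannot both be optimal. The last agent's optimal actions have identical rewards and transitions. The instance is therefore regular.

The last agent's gaps determine all $\kappa$ labels. Hence
$$T_N(s)=\big(q^l(L+1)q^{l'}\big)^\kappa\ge\Big(\frac dq\cdot\frac N{2\kappa}\cdot\frac H{\kappa q}\Big)^\kappa.\qquad∎$$

## Appendix C. Proofs for Section 5

**Proof of Theorem 5.1.** Use $F_t$ and $k_t$ from the proof of Theorem 4.3. By realizability, $F_t\in\mathcal Q$ is linear in $\phi$ on both $\mathcal H_{m-1}$ and $\mathcal H_m$. Equation (6) gives
$$k_t(h)=\phi(h)^\top\eta_t-\phi_*(h)^\top\eta_t'\qquad(h\in\mathcal H_{m-1})$$
for some $\eta_t,\eta_t'\in\mathbb R^d$. So the functions $k_t$ lie in a space of dimension at most $2d$. By Lemma B.1, the divisors $\operatorname{div}z_{n_h}$ span a space of dimension at most $2d$. Apply Proposition 4.2 with $X=Y$, with $W$ the identity, and with $H$ replaced by $1$.

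For the lower bound, put $n=\lfloor d/\kappa\rfloor$ and take two agents, the first of which has no effect. Each state $(j_1,\dots,j_\kappa)\in\{1,\dots,n\}^\kappa$ pays $\kappa^{-1}\sum_i(j_i/n)\mathbf 1[b_i=0]$. It then leads to an absorbing state with zero rewards and features.

Give the second agent the features $((j_i/n)\mathbf 1[b_i=0])_i$. Every state value is then a sum of functions of the individual $j_i$. It is therefore linear in their one-hot encodings, which we give to the first agent. This instance is realizable and regular, and it has at least $n^\kappa$ types. ∎

**Proof of Theorem 5.2(a).** Write
$$A_\theta(h,a)=\phi(ha)^\top\omega(\theta)-\phi(h)^\top\omega'(\theta),$$
where $\omega$ and $\omega'$ are fixed linear images of $Q_\theta$. For nonempty $I\subseteq\mathcal A$, define
$$S_\theta(h,I)=\sum_{a\in I}A_\theta(h,a)\,e^{\phi(ha)^\top\theta^m}.$$
Advantages have mean zero, so $S_\theta(h,\mathcal A)$ vanishes identically. For each $h$, partition $\mathcal A$ into minimal nonempty sets on which $S_\theta(h,\cdot)$ vanishes identically. Call these sets *blocks*.

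*Restriction to a ray.* By analyticity and finiteness, we can choose $\theta_0$ with two properties. Every $S_\theta(h,I)$ that is not identically zero is nonzero at $\theta_0$. The functional $\theta_0^m$ is injective on the set of all differences $\phi(ha)-\phi(hb)$.

Along $\theta=t\theta_0$, Cramer's rule shows that all our functions are quotients of real exponential sums. Each nonzero such function has a degree $\lim_{t\to\infty}t^{-1}\log|f(t)|$. Functions of distinct degrees are linearly independent, so a space of dimension $k$ contains at most $k$ degrees. Let $E$ be the span of the coordinates of $\omega$ and $\omega'$ along the ray. Then $\dim E\le2d$.

*Shapes.* Order the actions. For a set $I$ with least element $b$, its *shape* at $h$ is the tuple $v_a=\phi(ha)-\phi(hb)$, $a\in I$. We have
$$e^{-\phi(hb)^\top\theta^m}S_\theta(h,I)=A_\theta(h,b)\sum_{a\in I}e^{v_a^\top\theta^m}+\sum_{a\in I}v_a^\top\omega(\theta)\,e^{v_a^\top\theta^m}. \tag{7}$$
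Along the ray, $A_\theta(h,b)\in E$. Thus (7) lies in a space of dimension at most $2d+1$ that is determined by the shape. Given the shape, it has at most $2d+1$ possible degrees.

*Encoding a prefix.* Start with singleton sets, whose shapes are known. Suppose some block is still split into two or more sets. Their sums $S$ are nonzero along the ray and add to zero, so two of them have the same degree. Record these two sets, together with the degrees of their normalized sums (7).

If $b$ and $b'$ are their least elements, this record determines $(\phi(hb)-\phi(hb'))^\top\theta_0^m$. By injectivity, it determines $\phi(hb)-\phi(hb')$, and hence the shape of the union. Merge the two sets and continue.

After at most $q-1$ steps, the record determines all blocks and their shapes. On a block, (7) vanishes for every $\theta$. This determines $A_\theta(h,b)$, and then $A_\theta(h,a)=A_\theta(h,b)+v_a^\top\omega(\theta)$ for each $a$ in the block. The record therefore determines the type of $h$. The number of records is at most
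$$\Big(1+\tbinom q2(2d+1)^2\Big)^{q-1}\le(3qd)^{2q-2}.\qquad∎$$

**Proof of Theorem 5.2(b).** Put $n=q^l$ and $c_i=i/n$. At the state $s$, each of $k$ teams of $l$ agents selects a label, giving $i_1,\dots,i_k\in\{1,\dots,n\}$. The last agent plays $(j,b)\in\{1,\dots,k\}\times\{0,1\}$, and the reward is $c_{i_j}b$.

For each $j'\ne j$, the game moves to an absorbing state $s_{i_{j'}}$ with probability $1/(H-1)$. These probabilities add when labels coincide. Otherwise it moves to an absorbing state with zero rewards and features. This is valid because $k\le H$. The reward at $s_i$ is $c_ib$.

Let $e_1,\dots,e_n,f_1,\dots,f_n$ be coordinate vectors. The last agent's features are
$$b\,e_i+f_i\ \text{ at }s_i,\qquad b\,e_{i_j}+\frac1{H-1}\sum_{j'\ne j}f_{i_{j'}}\ \text{ at }s.$$
Its critic is linear, with coefficient $c_i$ on $e_i$ and coefficient $\gamma Q_\theta(s_i)$ on $f_i$.

Put $\sigma_i=1/(1+\exp(-e_i^\top\theta^N))$. Then $Q_\theta(s_i)=Hc_i\sigma_i$. At $s$, conditionally on $j$, the last agent plays $b=1$ with probability $\sigma_{i_j}$. Its conditional expected return is thus the same for every $j$, and
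$$Q_\theta(s,\mathbf a^{1:N-1})=\sum_{j=1}^kc_{i_j}\sigma_{i_j}.$$

At $s$, give each earlier agent the concatenated one-hot encodings of the $k$ teams' actions so far, including its own action. Give it $n$ further coordinates that encode the states $s_i$. The teams then act independently under every $\theta$. Each earlier critic at $s$ is a sum of functions of the individual teams' actions, and so is linear. The instance is therefore realizable with $d=(k+1)n$.

The gap between $(j,1)$ and $(j,0)$ is $c_{i_j}$. All $n^k$ prefixes at $s$ thus have different types. ∎
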